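# Anytime Policies for Bandits with Known Trend: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit problem with known trend of Bouneffouf and Féraud, the $n$-th play of an arm pays a random reward of unknown mean, multiplied by a known factor $D(n)$. Their algorithm A-UCB does not use the horizon and is proposed for arbitrary trends. We determine exactly when such an anytime policy can succeed. A policy that is optimal at all horizons exists for all means if and only if the trends are nonincreasing, or are multiples of one trend with superadditive cumulative sum, or repeat one superadditive pattern with nonincreasing amplitudes. For slowly varying trends of any other shape, including the Gaussian one, there are means for which every anytime policy has linear regret at some horizon, even if it is randomized and knows the means. We also give a necessary and sufficient condition for sublinear anytime regret under a fixed trend. Finally, we show that no anytime policy can extend the logarithmic bound of A-UCB to negative adjusted gaps.

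## I. INTRODUCTION

In a multi-armed bandit, a player repeatedly selects one of $K$ arms and collects a random reward of unknown mean. In the stationary problem one arm is best for every horizon, so the player need not know when the game will stop.

Bouneffouf and Féraud [1] introduced a variant in which the reward is multiplied by a known function of the number of plays of the arm. Their algorithm and their benchmark both ignore the horizon, and they place no restriction on the shape of the trend. But plays cannot be undone, and the best allocation of $T$ plays need not extend to the best allocation of $2T$ plays. For which trends can a policy be good without knowing the horizon?

The question matters in the applications of [1]. A recommender may know how interest in a song or an interface changes with exposure, but it rarely knows when the user will leave.

Our main result is a rigidity theorem. It lists all the trends, possibly different for different arms, whose optimal allocations can be nested for every vector of means. For continuous shapes the list has two entries: either all arms decay, or all arms share one shape whose cumulative function is superadditive. Jumps add exactly one further family. The same list separates sublinear from linear anytime regret. When the horizon is known, in contrast, regret $O(T^{2/3})$ is attainable for every bounded trend.

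Section II discusses earlier work. Section III gives the model, the results and their proofs. Section IV applies them to decreasing, sigmoid and Gaussian trends, and Section V concludes.

## II. RELATED WORK

The bound stated in [1] has order $\sum_i\ln T/\Delta_i'^2$. Here $\Delta_i'=(D_{\min}/D_{\max})\mu^*-\mu_i$ is the adjusted gap and $\mu^*$ is the mean of the benchmark's arm. The benchmark is the myopic oracle, which always takes the largest immediate expected reward and is called optimal in [1]. The proof uses $\Delta_i'>0$, although the statement does not require it.

Heidari, Kearns and Roth [2] showed that the myopic oracle is optimal for nonincreasing reward curves. For nondecreasing curves they showed that a single arm, depending on the horizon, is optimal. For unknown nonincreasing curves, Seznec et al. [3], [4] obtain regret $\tilde O(\sqrt{KT})$ without knowing the horizon.

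Patil et al. [5] study anytime policies for unknown increasing curves, and illustrate the conflict between horizons with two crossing curves. They and Fiandri et al. [6] prove linear lower bounds, and [6] also proves a bound of order $T^{2/3}$. Those bounds come from curves that the player cannot tell apart. Lindner et al. [7] treat unknown single-peaked curves with an algorithm that takes the horizon as input.

With known means, our allocation problem is a problem of search theory [8]. We borrow from that field the term *uniformly optimal*, and the existence of such plans for concave returns is classical there. We use the Lagrangian method of [8] and the slopes of a concave majorant, which are a deterministic form of the Gittins index [9]. We also use the idea, from Lyndon and Schützenberger [10], that commuting words repeat a common pattern.

These works give sufficient conditions and particular counterexamples. To our knowledge, no necessary and sufficient condition was known, either for anytime optimality or for sublinear anytime regret.

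## III. PROBLEM STATEMENT

There are $K\ge2$ independent arms. Arm $i$ has i.i.d. draws $r_i(1),r_i(2),\ldots\in[0,1]$ with mean $\mu_i$, and a known trend $D_i:\{1,2,\ldots\}\to[0,1]$. Its $n$-th play pays $r_i(n)D_i(n)$ and, as in [1], reveals $r_i(n)$. The model of [1] has a *common* trend $D_i=D$.

A policy is *anytime* if it does not depend on the horizon $T$. It may be randomized and may depend on the trends. We write $n(T)$ for its vector of play counts, and $|x|=\sum_i x_i$.

**Definition 1.** Put
$$F_i(n)=\sum_{s\le n}D_i(s),\qquad W_\mu(n)=\sum_i\mu_iF_i(n_i),\qquad V_\mu(T)=\max_{|n|=T}W_\mu(n).$$
The expected gain of a policy is $\mathbb E\,W_\mu(n(T))$, and its *regret* is
$$R(T)=V_\mu(T)-\mathbb E\,W_\mu(n(T)).$$
The *myopic oracle* plays an arm maximizing $\mu_iD_i(n_i+1)$, keeping its current arm in a tie.

**Definition 2.** A *shape* is a measurable function $d:[0,\infty)\to[0,1]$, considered up to null sets. Its cumulative function is $f(x)=\int_0^xd$. Its *$L$-stretch* is the trend with $F(n)=Lf(n/L)$, so $L$ is the time scale of the trend. A trend $D$ is itself identified with the step shape $D(\lfloor x\rfloor+1)$.

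**Definition 3.** For shapes $d_1,\ldots,d_K$ and $x\in[0,\infty)^K$, put
$$w_\mu(x)=\sum_i\mu_if_i(x_i),\qquad \mathrm{loss}(x)=\max_{|y|=|x|}w_\mu(y)-w_\mu(x).$$
The allocation $x$ is *optimal* if its loss is zero. A *schedule* is a coordinatewise nondecreasing map $t\mapsto x(t)$ with $|x(t)|=t$ for all $t\ge0$. It is *uniformly optimal* if every $x(t)$ is optimal.

**Definition 4.** Let $h\ge0$ be locally integrable and $H(x)=\int_0^xh$. A *period* of $h$ is a number $p\ge0$ with $H(x+p)=H(x)+H(p)$ for all $x\ge 0$. The shapes are *admissible* if $d_i=g_ih$ for a single $h$, where:

- $H$ is superadditive, that is, $H(x+y)\ge H(x)+H(y)$;
- each $g_i\ge0$ is nonincreasing, and for each $\lambda>0$ the length of $\{g_i>\lambda\}$ is infinite or is a period of $h$.

The set of periods is closed, and is stable under sums and nonnegative differences. It is therefore $[0,\infty)$, $\{0\}$ or $\{0,p,2p,\ldots\}$. This gives three types.

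- **Type I.** Every $d_i$ is nonincreasing.
- **Type II.** Every $d_i$ is a constant multiple of $h$.
- **Type III.** The function $h$ has a least positive period $p$, and each $g_i$ is constant on each block $(qp,(q+1)p)$.

For example, the common trend $\frac12,1,\frac14,\frac12,\frac18,\frac14,\ldots$ has type III, with $H(x)=\frac34x-\frac14\mathrm{dist}(x,2\mathbb Z)$.

### A. Algorithm and Main Results

**Theorem 1.** *Nonzero shapes $d_1,\ldots,d_K$ have a uniformly optimal schedule for every $\mu\in[0,1]^K$ if and only if they are admissible.*

**Corollary 1.** *(a) Nonzero continuous shapes are admissible if and only if they have type I or II.*

*(b) For nonzero trends, every $\mu$ has an anytime policy with $R(T)=0$ for all $T$ if and only if the trends are admissible. For positive trends, this holds if and only if the myopic oracle is optimal for all $\mu$ and $T$.*

For the $L$-stretches of admissible shapes we use the following policy.

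> **Algorithm 1** (parameter $m$)
>
> 1. Play each arm $m$ times. Round each draw randomly to $\{0,1\}$, preserving its mean, and let $\hat\mu$ be the vector of averages.
> 2. Take a uniformly optimal schedule $x$ for $\hat\mu$. Complete the chain of integer vectors $\lfloor Lx(t)\rfloor$, $t\ge0$, to a path $y(0)\le y(1)\le\cdots$ with $|y(u)|=u$.
> 3. At time $Km+u$, play the arm whose count increases from $y(u-1)$ to $y(u)$.

The rounding only ensures that finitely many schedules are needed.

**Theorem 2.** *Fix nonzero shapes and let the trends be their $L$-stretches.*

*(a) If the shapes are not admissible, the means without a uniformly optimal schedule form a nonempty open subset of $[0,1]^K$. For each such $\mu$ there are $c,C>0$ such that, for all large $L$, every anytime policy has $R(T)\ge cL$ at some $T\le CL$. This holds even if the policy knows $\mu$.*

*(b) If the shapes are admissible, Algorithm 1 satisfies, on every instance and for every $T$,*
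$$R(T)\le K(m+1)+T\sqrt{2\ln(2K)/m}.\tag{1}$$
*With $m=\lceil L^{2/3}\rceil$ this is $O(L^{2/3})$ for all $T\le CL$, for any fixed $C$.*

*(c) If the arms share an admissible shape that is not nonincreasing, this order is optimal: for large $L$, every policy has regret $\Omega(L^{2/3})$ on some instance at some $T=O(L)$.*

When $T$ is known, step 2 can use any path to an allocation of $T-Km$ plays that is optimal for $\hat\mu$. The proof of (1) then applies to all trends. The linear regret in (a) is thus caused entirely by the unknown horizon.

Next fix a common trend $D$, interpolate $F$ linearly, and put $f_L(x)=F(Lx)/L$. A *limit shape* of $D$ is the derivative of a locally uniform limit of $f_{L_k}$ with $L_k\to\infty$.

**Theorem 3.** *For a common trend $D$, the following are equivalent.*

1. *For each $\mu$, some anytime policy that knows $\mu$ has $R(T)=o(T)$.*
2. *Every limit shape of $D$ is admissible.*
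3. *One anytime policy has $R(T)=o(T)$ uniformly over all instances.*

The last result uses the benchmark of [1].

**Theorem 4.** *Let $K=2$, let $0<\rho<\theta<1$, and let $L\ge1$ be an integer. There is a common trend with $D_{\min}=\rho$ and $D_{\max}=1$ such that the following holds for all small $\varepsilon>0$. On one of the Bernoulli instances $\mu^\pm=(\frac12,\frac{\theta\pm\varepsilon}2)$, at $T=4L$ or $T=5L$, the expected gain of any given anytime policy falls short of the myopic oracle's by at least*
$$\tfrac L5\min\{\theta-\rho,\,1-\theta\}.$$

On these instances the adjusted gaps are negative and bounded away from zero, so the formula of [1] would give $O(\ln T)$. No anytime policy satisfies that bound.

Suppose instead that $\Delta_i'>0$ for all arms except the best one. Then playing only the best arm is optimal, and every other play costs at most $\mu^*D_{\max}$. UCB1 applied to the draws plays arm $i$ at most $8\ln T/(\mu^*-\mu_i)^2+1+\pi^2/3$ times in expectation [11]. For two arms, the sign of the adjusted gap therefore separates logarithmic from linear regret, in the worst case over trends with given $D_{\min}$ and $D_{\max}$.

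### B. Proof of Theorem 1

Lemma 1 proves sufficiency. For necessity, we choose the means so that two arms tie. Lemma 2 shows that both ways of breaking the tie must be optimal. Lemma 3 deduces that the two arms follow the same pattern, and Lemma 4 shows that a nonzero pattern leaves no room for anything else. We use two standard facts.

**Fact 1 (Arzelà–Ascoli).** Schedules and cumulative functions are 1-Lipschitz and start at zero, so every sequence of them has a locally uniformly convergent subsequence. The loss is jointly continuous in $x$, $\mu$ and the $f_i$. Hence a limit of uniformly optimal schedules is uniformly optimal for the limiting problem.

**Fact 2 (concave majorant).** Let $\hat f$ be the least concave majorant of a cumulative function $f$. It is nondecreasing and $\hat f(0)=0$. If $\hat f(x)>f(x)$, then $\hat f$ is affine near $x$, because replacing it by a short chord around $x$ gives another concave majorant.

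**Lemma 1.** *Admissible shapes, zero or not, have a uniformly optimal schedule for every $\mu$.*

*Proof.* First suppose that the $g_i$ are constant on blocks of length $p$, where $p>0$ is a period or $p=\infty$. This covers types II and III. Give each block of arm $i$ the weight $\mu_ig_i$. The *block schedule* repeatedly selects an arm whose next block has the largest weight, and plays that block to its end.

Let $A_i(\lambda)$ be the length of $\{\mu_ig_i>\lambda\}$. The function $H$ is nondecreasing and superadditive, so every $x$ with $|x|=t$ satisfies
$$w_\mu(x)=\int_0^\infty\sum_iH\big(\min\{x_i,A_i(\lambda)\}\big)\,d\lambda\le\int_0^\infty H\Big(\min\Big\{t,\sum_iA_i(\lambda)\Big\}\Big)\,d\lambda.\tag{2}$$
Now let $x$ lie on the block schedule, and let $\gamma$ be the weight of the current block.

- If $\lambda\ge\gamma$, then $A_i(\lambda)\le x_i$ for all $i$, and each $A_i(\lambda)$ is a period.
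- If $\lambda<\gamma$, then $x_i\le A_i(\lambda)$ for all $i$, and all but at most one of the $x_i$ are periods.

In both cases the two integrands in (2) agree, so $x$ is optimal.

For type I, replace each $d_i$ by its averages over blocks of length $p$. Apply the above with $h=1$, let $p\to0$, and use Fact 1. ∎

From now on, assume that the shapes are nonzero and that every $\mu$ has a uniformly optimal schedule. The same then holds for any two arms with any positive weights. To see this, scale the weights into $[0,1]$, give the other arms mean zero, and transfer their time to one of the two arms.

Let $g_i$ be the right derivative of $\hat f_i$. For $\lambda>0$, let $a_i(\lambda)\le b_i(\lambda)$ be the lengths of $\{g_i>\lambda\}$ and $\{g_i\ge\lambda\}$. When $a=a_i(\lambda)$ is finite, write $b=b_i(\lambda)$ and define the *deficit*
$$E(x)=x-a-\frac{f_i(x)-f_i(a)}\lambda .$$
By Fact 2, $f_i=\hat f_i$ at $a$, and also at $b$ if $b$ is finite. So $E$ vanishes at these points. Replacing $f_i$ by $\hat f_i$ gives a nonnegative convex minorant of $E$ that vanishes exactly between $a$ and $b$. Hence $E\ge0$, and $E>0$ outside $[a,b]$. Moreover, if $b<\infty$, then for every $\delta>0$ there is $c>0$ with
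$$E(b+s)\ge cs\quad\text{for all }s\ge\delta.\tag{3}$$

For a second arm $j\ne i$ and a slope $\lambda'>0$, define $a'<\infty$, $b'$ and $E'$ in the same way. Under the weights $(1/\lambda,1/\lambda')$, the gain of $(x,y)$ is $x+y-E(x)-E'(y)$ plus a constant. An allocation is thus optimal exactly when it minimizes the total deficit among allocations of its size.

**Lemma 2.** *Under these weights, every finite point $(x,y)$ with $a\le x\le b$ and $y\in\{a',b'\}$ is optimal. The same holds with the arms exchanged.*

*Proof.* First assume $a'=b'=y$, and fix a uniformly optimal schedule. The function $E'$ vanishes only at $y$. So $(a,y)$ is the unique optimal allocation of its size, and the schedule visits it. If $b<\infty$, it visits $(b,y)$ for the same reason, and by monotonicity it covers the segment between them.

If $b=\infty$, we show that the second coordinate never exceeds $y$. Suppose it reaches $y+\delta$, and take $c$ from (3) applied to $E'$. The function $cz-E(z)$ is unbounded above. Otherwise $f_i$ would have an affine majorant of slope $(1-c)\lambda$, whereas $\hat f_i$ has slope $\lambda$ on $[a,\infty)$.

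Let $z$ be the first point at which $cz-E(z)$ reaches a given high level. Then $z$ is as large as we wish, and
$$E(z)<E(z-s)+cs\qquad(0<s\le z).$$
At time $z+y$ the schedule is at $(z-s,y+s)$ for some $s\ge\delta$. Its deficit is at least $E(z-s)+cs$, which exceeds the deficit of $(z,y)$. This contradicts optimality.

Now drop the assumption $a'=b'$. We have $a_j(\eta)=b_j(\eta)$ for all but countably many $\eta$. As $\eta\downarrow\lambda'$, $a_j(\eta)$ tends to $a'$. As $\eta\uparrow\lambda'$, it tends to $b'$, and it is eventually finite if $b'$ is. Apply the first case to such $\eta$ and use the continuity of the loss. ∎

A *face* of arm $i$ is a nonempty interval $[a_i(\lambda),b_i(\lambda))$ with $\lambda>0$. Let $\ell\le\infty$ be its length. Its *pattern* is the function $e(s)=E(a+s)$ on $[0,\ell)$, extended $\ell$-periodically to $[0,\infty)$ if $\ell$ is finite. A pattern is continuous and nonnegative, and $e(0)=0$.

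**Lemma 3.** *Any two faces of different arms have the same pattern, and this pattern is subadditive.*

*Proof.* Let the faces have lengths $\ell,\ell'$ and patterns $e,e'$. Regard $u=e|_{[0,\ell)}$ and $u'=e'|_{[0,\ell')}$ as words. Write $uu'$ for their concatenation, with $uu'=u$ if $u$ is infinite.

For $0\le s<\ell+\ell'$, let $M(s)$ be the least total deficit of an allocation of size $a+a'+s$. By Lemma 2, we may compute $M$ by starting at $(a,a')$ and traversing the two faces in either order. Therefore
$$uu'=M=u'u.$$

- If both words are finite, then $u^ku'^k=u'^ku^k$ for all $k$. So $e$ and $e'$ agree on $[0,k\min\{\ell,\ell'\})$.
- If only one is finite, say $u$, then $u'=uu'=u^ku'$ for all $k$.
- If both are infinite, then $u=u'$.

In every case $e=e'$, and $M=uu'$ is an initial segment of $e$. For $r<\ell$ and $s<\ell'$, the allocation $(a+r,a'+s)$ now gives
$$e(r+s)=M(r+s)\le e(r)+e(s).$$
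Each finite length among $\ell,\ell'$ is a period of $e$, so the inequality extends to all $r,s\ge0$. ∎

**Lemma 4.** *If a face of arm $i$ has a nonzero pattern, then for each $j\ne i$, almost every point of $\{g_j>0\}$ lies in a face of arm $j$.*

*Proof.* Suppose not. Since $f_j$ is Lipschitz, it is differentiable at some $y>0$ that lies in no face and has $\lambda'=g_j(y)>0$. Then $a'\le y\le b'$ and $y\notin[a',b')$, so $y=b'$. The function $E'$ is differentiable at $y$ and attains its minimum $0$ there. Hence $E'(y+s)=o(s)$.

By Lemma 2, $(a+r+s,y)$ is optimal when $r+s<\ell$. Comparing it with $(a+r,y+s)$ gives
$$e(r+s)\le e(r)+E'(y+s).$$
Summing over $k$ equal steps gives $e(r)\le kE'(y+r/k)$ for every $r<\ell$. The right side tends to zero as $k\to\infty$, so $e=0$, a contradiction. ∎

*End of the proof of Theorem 1.* Outside its faces, $f_i$ equals $\hat f_i$. Where $g_i>0$, this is Fact 2. If $\{g_i=0\}=[z,\infty)$, then Fact 2 gives equality at $z$, and monotonicity makes $f_i$ constant from $z$ on. On a face we have $\hat f_i(a+s)-f_i(a+s)=\lambda e(s)$.

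If all patterns are zero, every $f_i$ is therefore concave, which is type I.

Otherwise some face, say of arm $i$, has a pattern $e\ne0$. Each set $\{g_j>0\}$ has positive length. By Lemmas 4 and 3, for $j\ne i$ this set is covered, up to a null set, by faces with pattern $e$. Applying both lemmas again from one of those faces gives the same conclusion for arm $i$.

Set $H(x)=x-e(x)$ and $h=H'$. The function $H$ is superadditive by Lemma 3. On any face $[a,b)$ of any arm $j$, the definition of the pattern gives
$$d_j(x)=g_j(x)h(x-a)\quad\text{almost everywhere}.$$
In particular $h\ge0$. The length of every finite face is a period of $h$. A finite $a_j(\lambda)$ is the sum of the lengths of the faces before it, so it is a period too, because the set of periods is closed. Thus $h(x-a)=h(x)$, and $d_j=g_jh$ almost everywhere. The shapes are admissible. ∎

*Proof of Corollary 1.* We first show that in type III each nonzero $f_i$ has a kink at $p$. Put $\gamma=H(p)/p$ and $e(x)=\gamma x-H(x)$. This function is bounded and subadditive, hence nonnegative, and $e(r)>0$ for some $r$. Let $g>0$ be the value of $g_i$ on the first block.

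The left difference quotients of $f_i$ at $p$ are at least $g\gamma$. Since $e(r/k)\ge e(r)/k$, the right quotients with step $r/k<p$ are at most $g(\gamma-e(r)/r)$. So $f_i$ is not differentiable at $p$. This proves (a). It also shows that $p$ is an integer for step shapes.

For (b), suppose the trends are admissible, and take $h=1$, $p=1$ in type I. The block schedule then switches only at integer times, so it is a policy with zero regret.

If the trends are also positive, every block is a positive multiple of one sequence $h_1,h_2,\ldots$, and superadditivity gives $h_n\ge h_1>0$. The myopic oracle therefore starts a block of largest weight and finishes it. It is a block schedule, and so it is optimal.

Conversely, a policy with $R(T)=0$ for all $T$ has a realization that attains $V_\mu(T)$ for all $T$. Its linear interpolation is a schedule whose gain is the linear interpolation of $V_\mu$. To compare this with a real allocation $x$, take $U$ uniform on $[0,1)$ and put
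$$n_i=\lfloor x_1+\dots+x_i+U\rfloor-\lfloor x_1+\dots+x_{i-1}+U\rfloor .$$
This rounds each $x_i$, and also $|x|$, to a neighbouring integer without bias. So $w_\mu(x)=\mathbb E\,W_\mu(n)\le\mathbb E\,V_\mu(|n|)$, which is the interpolated value at $|x|$. The schedule is uniformly optimal, and Theorem 1 applies. ∎

### C. Proof of Theorem 2

**Lemma 5.** *Let $L_k\to\infty$, and consider trends with $F_i^k(L_k\,\cdot)/L_k\to f_i$ locally uniformly. Suppose that, with means $\mu$, there are anytime policies for these trends such that $R^k(\lfloor L_kt\rfloor)=o(L_k)$ for every $t$. Then the limiting shapes have a uniformly optimal schedule for $\mu$.*

*Proof.* Interpolate the play counts linearly and put $x^k(t)=n^k(L_kt)/L_k$. This is a random schedule. Rounding an allocation down costs at most $K$. So the loss for the limiting shapes satisfies
$$\mathbb E\,\mathrm{loss}(x^k(t))\le R^k(\lfloor L_kt\rfloor)/L_k+o(1)\to0.$$
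Since $0\le\mathrm{loss}(x^k(t))\le t$, dominated convergence gives
$$\mathbb E\int_0^\infty \exp(-t)\,\mathrm{loss}(x^k(t))\,dt\to0.$$
For each $k$, choose a realization whose integral is at most its expectation. By Fact 1, a subsequence converges to a schedule whose integral is zero. Its loss is continuous and nonnegative, so it vanishes for every $t$. ∎

*Part (a).* The set of means in question is nonempty by Theorem 1 and open by Fact 1. Suppose the lower bound fails at such a $\mu$. Then for each $k$ there are $L_k\ge k$ and a policy with $R(T)<L_k/k$ for all $T\le kL_k$. This contradicts Lemma 5.

*Part (b).* The bound is trivial for $T\le Km$. Otherwise put $u=T-Km$. The vector $\lfloor Lx(u/L)\rfloor$ lies on the path $y$ and has size at most $u$, so $y(u)$ dominates it. Hence $W_{\hat\mu}(y(u))\ge V_{\hat\mu}(u)-K$. We also have $n(T)\ge y(u)$ and $V_\mu(T)\le V_\mu(u)+Km$. Together these give
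$$V_\mu(T)-W_\mu(n(T))\le Km+K+2T\|\hat\mu-\mu\|_\infty .$$
Hoeffding's lemma gives $\mathbb E\|\hat\mu-\mu\|_\infty\le\sqrt{\ln(2K)/(2m)}$, which proves (1). This argument also covers zero shapes.

*Part (c).* On the first block, which is $[0,\infty)$ in type II, $f$ is superadditive and not linear. For $x\le z$ in this block we have $\lfloor z/x\rfloor f(x)\le f(z)$. So, as $x\downarrow0$, the ratio $f(x)/x$ tends to its infimum over the block.

Choose $\gamma$ strictly between the infimum and the supremum of this ratio, and let $\tau>0$ be the first point where the ratio equals $\gamma$. For some $\kappa>0$,
$$f(x)\le\gamma x\ \text{ on }[0,\tau],\qquad f(x)\le(\gamma-\kappa)x\ \text{ on }[0,\tau/2].$$

Put $T=\lfloor\tau L\rfloor$, $\varepsilon=L^{-1/3}$ and $s=\lfloor1/(8\varepsilon^2)\rfloor$, with $L$ large. Consider the Bernoulli instances
$$(\tfrac12+\varepsilon,\tfrac12,0,\ldots,0)\quad\text{and}\quad(\tfrac12,\tfrac12+\varepsilon,0,\ldots,0).$$
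Each play contributes at most $4\varepsilon^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the laws of the first $s$ rounds are within $1/2$ in total variation. So on one instance, with probability at least $1/4$, at least $s/2$ plays go to arms other than the best.

Write $\mu^*=\frac12+\varepsilon$. We have $V_\mu(T)\ge\mu^*\gamma T-1$, and each arm $j$ contributes at most $\mu^*\gamma n_j$ to $W_\mu$. An arm other than the best falls short of this by at least $\kappa n_j/2$ if $n_j\le T/2$, and by at least $\varepsilon\gamma T/2$ otherwise. Therefore
$$R(T)\ge\tfrac14\big(\min\{\kappa s/4,\ \varepsilon\gamma T/2\}-1\big)=\Omega(L^{2/3}).\qquad∎$$

### D. Proof of Theorem 3

Statement 3 implies statement 1. Statement 1 implies statement 2 by Lemma 5 and Theorem 1, since the zero shape is admissible.

Assume statement 2. We will restart Algorithm 1 at times when $F$ is almost linear, because a restart is almost free there. Call an integer $s\ge1$ *$k$-flat* if, for some $\gamma\ge0$,
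$$|F(n)-\gamma n|\le s/k\quad\text{for all }n\le ks.$$

**Lemma 6.** *For each $k$ there is $A_k$ such that $[s,A_ks]$ contains a $k$-flat integer for every large integer $s$.*

*Proof.* Otherwise there are integers $s_j\to\infty$ such that $[s_j,js_j]$ contains no $k$-flat integer. Along a subsequence, $f_{s_j}$ converges to the cumulative function $f$ of an admissible shape.

The ratio $f(x)/x$ has a limit $\gamma$ at infinity. This follows from concavity in type I, from Fekete's lemma in type II, and from the convergence of $g$ in type III. So there is an integer $B\ge1$ with $|f(x)-\gamma x|\le B/(2k)$ on $[0,kB]$. Then $Bs_j$ is $k$-flat for large $j$ in the subsequence, a contradiction. ∎

**Lemma 7.** *For all $k$ and $B$, and all large $s$, some anytime policy has $R(T)\le s/k$ for all $T\le Bs$ on every instance.*

*Proof.* By Fact 1, $f_s$ is within $\eta_s$ on $[0,B]$ of the cumulative function of some limit shape, where $\eta_s\to0$. Run Algorithm 1 for the $s$-stretch of that shape, with $m=\lceil s^{2/3}\rceil$. Its plays depend only on the draws. Its regret for $D$ therefore exceeds the bound (1) by at most $2K\eta_ss$, and the total is $o(s)$. ∎

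Put $B_k=kA_{k+1}$. Choose $S_k$ so that, for every integer $s\ge S_k$, the interval $[ks,B_ks]$ contains a $(k+1)$-flat integer and Lemma 7 provides a policy $\phi_{s,k}$ for $B=B_k$.

Start with $k_1=2$ and a 2-flat integer $s_1\ge S_2$. Given $s_j$ and $k_j$, choose a $(k_j+1)$-flat integer $s_{j+1}\in[k_js_j,B_{k_j}s_j]$. Set $k_{j+1}=k_j+1$ if $s_{j+1}\ge S_{k_j+1}$, and $k_{j+1}=k_j$ otherwise. Then $s_j$ is $k_j$-flat, $s_j\ge S_{k_j}$, and $k_j\to\infty$.

Play arbitrarily until time $s_1$. Between $s_j$ and $s_{j+1}$, run a fresh copy of $\phi_{s_j,k_j}$ on the new draws.

Write $s=s_j$ and $k=k_j$, and let $s\le T\le s_{j+1}$. Then $n(T)=n(s)+y$, where $y$ counts the plays of the copy. The draws are i.i.d., so
$$\mathbb E\,W_\mu(y)\ge V_\mu(T-s)-s/k.$$
By monotonicity, $R(T)\le s+s/k\le2s$. This gives $R(T)\le2T/k$ whenever $T\ge ks$, and in particular at $T=s_{j+1}$.

For $T\le ks$ we use flatness. On allocations of size at most $ks$, the quantity $V_\mu(|n|)-W_\mu(n)$ is within $2Ks/k$ of the linear function $\gamma\sum_i(\max_l\mu_l-\mu_i)n_i$. Applying this to $n(s)$, to $y$ and to their sum gives
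$$R(T)\le R(s)+(6K+1)s/k.$$
For $j\ge2$, the two cases yield
$$R(T)/T\le 2/k_{j-1}+(6K+1)/k_j$$
on every instance. The right side tends to zero. ∎

### E. Proof of Theorem 4

Let the shape take the values $\rho/\theta,\,1,\,\rho,\,\rho$ on the first four unit intervals, and the value $1$ afterwards. Take its $L$-stretch.

Under $\mu^-$, the first play of arm 2 is worth less than $\rho/2$. The myopic oracle therefore plays only arm 1 and reaches $(5L,0)$. Under $\mu^+$, it first plays arm 1 for $2L$ rounds. It then plays arm 2 for $2L$ rounds, each worth more than $\rho/2$, and reaches $(2L,2L)$.

Consider the unstretched shape with weights $(1,\theta)$, and let $y$ be the time given to arm 2.

- At time 4, the gain $f(4-y)+\theta f(y)$ has successive slopes $0$, $\theta-\rho$, $\theta\rho-1$ and $\theta\rho-\rho/\theta$. It is largest at $y=2$, and every $y\le1$ loses $\theta-\rho$.
- At time 5, the shortfall from $y=0$ is piecewise linear. At $y=1,\ldots,5$ it equals $1-\rho$, $1-\theta$, $(1-\theta)(1+\rho)$, $(1-\theta)(1+\rho)+1-\theta\rho$ and $(1-\theta)f(5)$. So $y=0$ is optimal, and every $y\ge1$ loses at least $1-\theta$.

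Every run has $y\le1$ at time 4 or $y\ge1$ at time 5. Under $\mu^0=(\frac12,\frac\theta2)$, the expected shortfalls from $(2L,2L)$ at time $4L$ and from $(5L,0)$ at time $5L$ thus sum to at least $\frac L2\min\{\theta-\rho,1-\theta\}$. One of them is at least half of this amount.

Couple the draws under $\mu^0$ and $\mu^\pm$ so that they differ within the first $5L$ plays with probability $O(\varepsilon L)$. Each shortfall then changes by $O(\varepsilon L^2)$, uniformly over policies. Taking $\varepsilon$ small proves the theorem. ∎

## IV. EXAMPLES

We first consider the three kinds of trend simulated in [1].

**Decreasing trend.** This is type I. The myopic oracle is optimal, and anytime regret $\tilde O(\sqrt{KT})$ is attainable [3], [4].

**Sigmoid trend.** A common increasing shape has a convex, hence superadditive, cumulative function, so it has type II. By Theorem 2, the best anytime regret over horizons $T\le CL$ is $\Theta(L^{2/3})$ for large fixed $C$. If two arms have continuous increasing shapes that are not proportional, however close they are, it is $\Theta(L)$.

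**Gaussian trend.** Let $d$ be any continuous shape that strictly increases and then strictly decreases to zero. Suppose $\mu_1>\mu_2>0$, and $\mu_2>\mu_i$ for $i\ge3$. We show that there is no uniformly optimal schedule.

The ratio $f(x)/x$ attains a maximum $\gamma>d(0)$ at some $b>0$. Put $\lambda=\mu_2\gamma$ and maximize $\mu_if(x)-\lambda x$ for each arm.

- For arm 1 there is a unique maximizer $y>0$, and $\mu_1d(y)=\lambda$.
- For arm 2, both $0$ and $b$ are maximizers.
- For the other arms, $0$ is the only maximizer.

So $(y,0,0,\ldots)$ and $(y,b,0,\ldots)$ are the unique optimal allocations of their sizes. A uniformly optimal schedule would therefore visit $(y,s,0,\ldots)$ for small $s>0$. But $(y+s,0,0,\ldots)$ earns more, by $\mu_2(\gamma-d(0))s+o(s)$.

Theorem 2(a) thus applies to stretches of the Gaussian shape of [1], with the means $0.6,0.4,0.3,\ldots$ used there. The loss occurs at horizons comparable to the time scale of the trend. For a fixed convergent trend and $T\to\infty$, all limit shapes are constant, and Theorem 3 gives sublinear regret.

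**Other trends.** The common trend $0,1,c,c,c,\ldots$ is admissible exactly when $c=0$ or $c\ge\frac12$. The first case has type III. In the second, $f(x)/x$ is nondecreasing, which gives type II. For $0<c<\frac12$ we have $f(4)<2f(2)$, and the positive constant tail excludes type III.

Finally, let a common trend alternate between $\frac12$ and $1$. If it switches at the times $j!$, all its limit shapes are monotone, so sublinear anytime regret is possible. If it switches at the times $2^j$, it has a limit shape for which $f(x)/x$ does not converge. That shape is not admissible, so for some means no anytime policy has sublinear regret.

## V. CONCLUSION

Knowing the trend does not in general remove the need to know the horizon. Anytime optimality holds for exactly three families of trends, and for positive trends these are exactly the cases in which the myopic benchmark of [1] is always optimal. The same families decide whether sublinear anytime regret is possible, both for stretched shapes and for a fixed common trend. The constants in Theorem 2(a) come from compactness. Bounding them in terms of the distance from a shape to the admissible class remains open.

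## REFERENCES

[1] D. Bouneffouf and R. Féraud, "Multi-armed bandit problem with known trend," arXiv:1508.07091, 2015.

[2] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *IJCAI*, 2016.

[3] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are no harder than stochastic ones," in *AISTATS*, 2019. arXiv:1811.11043.

[4] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *AISTATS*, 2020. arXiv:2604.21432.

[5] V. Patil, V. Nair, G. Ghalme, and A. Khan, "Mitigating disparity while maximizing reward: Tight anytime guarantee for improving bandits," arXiv:2208.09254, 2022.

[6] M. Fiandri, A. M. Metelli, and F. Trovò, "Rising rested bandits: Lower bounds and efficient algorithms," arXiv:2411.14446, 2024.

[7] D. Lindner, H. Heidari, and A. Krause, "Addressing the long-term impact of ML decisions via policy regret," in *IJCAI*, 2021. arXiv:2106.01325.

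[8] L. D. Stone, *Theory of Optimal Search*. Academic Press, 1975.

[9] J. C. Gittins, "Bandit processes and dynamic allocation indices," *Journal of the Royal Statistical Society, Series B*, vol. 41, pp. 148–177, 1979.

[10] R. C. Lyndon and M. P. Schützenberger, "The equation $a^M=b^Nc^P$ in a free group," *Michigan Mathematical Journal*, vol. 9, pp. 289–298, 1962.

[11] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.
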